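# A random graph whose theta function exceeds $(1+\epsilon)\sqrt n$ almost surely hides a clique

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige and Krauthgamer (Random Structures and Algorithms, 2000) proved that if a clique of size $k\ge c'\sqrt n$ is planted in $G_{n,1/2}$, for a large constant $c'$, then the Lovász theta bound on the clique number almost surely equals $k$. We prove a converse. Fix $\epsilon>0$ and let $k$ be an integer with $(1+\epsilon)\sqrt n\le k\le n$. Conditioned on its theta bound exceeding $k-1$, the graph $G_{n,1/2}$ is within total variation distance $o(1)$ of the hidden clique model, and the bound is almost surely exactly $k$. The conditioning event has probability $(1+o(1))\binom nk2^{-\binom k2}$. For $k\le n-2$, the conditional probability of having no $k$-clique is $2^{-(2+o(1))k}$. The threshold $\sqrt n$ is best possible. We also find the corresponding threshold when a fixed number of clique vertices are guessed first.

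## 1 Introduction

The *clique number* $\omega(G)$ is the largest number of pairwise adjacent vertices in a graph $G$. It is NP-hard to compute, but Lovász [14] found an upper bound that can be approximated to any precision in polynomial time, the theta function of the complement graph. We write $\bar\vartheta(G)=\vartheta(\overline G)$, so that $\omega(G)\le\bar\vartheta(G)\le\chi(G)$.

A small value of $\bar\vartheta$ proves that there is no large clique. A large value is usually regarded as uninformative. In the worst case the ratio $\bar\vartheta/\omega$ can be $n^{1-o(1)}$ on $n$ vertices [6]. In the random graph $G_{n,1/2}$ the clique number is about $2\log_2 n$, whereas $\bar\vartheta=\Theta(\sqrt n)$ [10]. Potechin and Xu [17] recently sharpened this to $\bar\vartheta=(1+o(1))\sqrt n$ *almost surely*, that is, with probability tending to 1.

The hidden clique model $G_{n,1/2,k}$ is obtained from $G_{n,1/2}$ by completing $k$ random vertices to a clique. Alon, Krivelevich and Sudakov [1] showed how to find this clique when $k=\Omega(\sqrt n)$. Feige and Krauthgamer [7] proved that almost surely $\bar\vartheta(G_{n,1/2,k})=k$ when $k$ is at least a large constant times $\sqrt n$, and used this to certify that the hidden clique is optimal. Thus a hidden clique is one way of raising $\bar\vartheta$ to $k$. We ask whether it is the typical way. Among all graphs with $\bar\vartheta\ge k$, do most contain a $k$-clique?

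This is a question about the upper tail of $\bar\vartheta(G_{n,1/2})$. Coja-Oghlan [4] proved concentration around the median, and Arora and Bhaskara [2] showed that the typical fluctuations are at most polylogarithmic. When $k$ is at least a large multiple of $\sqrt n$, concentration of eigenvalues bounds the tail by $e^{-\Omega(k^2)}$, as in Krivelevich and Vu [12]. These results give neither the constant in the exponent nor the structure of the graphs in the tail. For subgraph counts, such structure was found by Harel, Mousset and Samotij [9], who show that in certain regimes a large count is caused by a set of vertices of density $1-o(1)$.

For the basic eigenvalue bound the answer to our question is negative. Let $R$ be the matrix with entries $1$ on edges, $-1$ on non-edges and $0$ on the diagonal, so that $\omega\le\bar\vartheta\le 1+\lambda_1(R)$. A surplus of $nk/4$ edges anywhere in the graph forces $\lambda_1(R)\ge k$. For $\sqrt n\le k=o(n)$ such a surplus has probability $e^{-(1/4+o(1))k^2}$, while a $k$-clique has the much smaller probability $e^{-(0.346\ldots+o(1))k^2}$.

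We show that for the theta function the answer is positive as soon as $k\ge(1+\epsilon)\sqrt n$. The result is precise in two respects:

1. It gives the tail probability up to a factor $1+o(1)$, and not only its logarithm.
2. It gives the whole conditional distribution. In particular the graph contains a clique of exactly the right size, with no edge missing.

### 1.1 False alarms

The theta function refutes the existence of a $k$-clique when $\bar\vartheta(G)\le k-1$. We call $G$ a *false alarm* at level $k$ if $\bar\vartheta(G)>k-1$ although $\omega(G)<k$. This includes all graphs with $\omega<k\le\bar\vartheta$. Let
$$\pi_k=\binom nk2^{-\binom k2}$$
be the expected number of $k$-cliques in $G_{n,1/2}$. Unless stated otherwise, probabilities refer to $G=G_{n,1/2}$, and $V$ is its vertex set.

### 1.2 Our results

**Theorem 1** *Fix $\epsilon>0$. Uniformly over integers $k$ with $(1+\epsilon)\sqrt n\le k\le n-2$,*
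$$\Pr[\bar\vartheta(G)>k-1\text{ and }\omega(G)<k]=2^{-(2+o(1))k}\,\pi_k .$$
*For $k>n-2$ there are no false alarms.*

**Corollary 2** *Fix $\epsilon>0$. Uniformly over integers $k$ with $(1+\epsilon)\sqrt n\le k\le n$,*
$$\Pr[\bar\vartheta(G)>k-1]=(1+o(1))\,\pi_k .$$
*Conditioned on this event, $G$ is within total variation distance $o(1)$ of $G_{n,1/2,k}$, and almost surely $\bar\vartheta(G)=\omega(G)=k$.*

In this range, then, $\bar\vartheta$ fails to refute a $k$-clique asymptotically as rarely as the clique number itself. The range cannot be extended to $k\le\sqrt n$. Indeed, $\bar\vartheta(G)\bar\vartheta(\overline G)\ge n$ for every graph [14], so by symmetry
$$\Pr[\bar\vartheta(G_{n,1/2})\ge\sqrt n]\ge 1/2. \tag{1}$$

Smaller cliques are treated in [1, 7] by guessing a few of their vertices. Let $\hat N(S)$ be the set of common neighbors of $S$, and let
$$\bar\vartheta_s(G)=s+\max_S\bar\vartheta(G[\hat N(S)]),$$
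where $S$ ranges over the $s$-cliques of $G$ and an empty maximum is 0. This is the upper bound on $\omega$ used in [7], except that we require $S$ to be a clique. Let
$$D_s(a)=a\log_2\frac a{2^{-s}}+(1-a)\log_2\frac{1-a}{1-2^{-s}} .$$
The convex function $D_s(a)-a/2$ is negative at $2^{-s}$ and positive at 1. Let $a_s$ be its unique root between these points.

**Theorem 3** *Fix an integer $s\ge1$ and $c>0$, and let $k=\lceil c\sqrt n\rceil$. Then $\Pr[\omega(G)\ge k\mid\bar\vartheta_s(G)>k-1]$ tends to 1 if $c^2>a_s$, and to 0 if $c^2<a_s$.*

For example, $\sqrt{a_1}\approx0.93$. Since $a_s\to0$ as $s\to\infty$, every $c>0$ is covered by some fixed $s$.

### 1.3 Techniques

The key to Theorem 1 is that a large theta function nearly always has a small and dense witness for the chromatic number.

**Lemma 4** *For all $\epsilon,\gamma\in(0,1/4)$ there is $c_0>0$ such that the following holds for large $n$ and $(1+\epsilon)\sqrt n\le k\le n$. Outside an event of probability at most $2^{-c_0k^2}\pi_k$, if $\bar\vartheta(G)>k-1$ then there is a set $K$ such that*

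1. *$|K|\le(1+\gamma)k$;*
2. *every vertex of $K$ has at most $2\gamma k$ non-neighbors in $K$;*
3. *$\chi(G[K])\ge k$.*

The proof has three steps. First, a value of $\bar\vartheta$ moderately above $\sqrt n$ is nearly attained on $o(n)$ vertices. Second, an entropy argument shows that the cheapest way to attain the value is a near-clique. Third, the vertices outside the near-clique cannot raise $\bar\vartheta$ above the number of colors used on it.

The first step uses a truncated form of the dual witness of Potechin and Xu [17]. The construction and its connection to Chebyshev polynomials are theirs. We need an entrywise bound and a failure probability far below $e^{-n}$, but can tolerate an error in Frobenius norm, and we prove this version directly. The second step is in the spirit of the mean-field bounds of Eldan [5] and Augeri [3], which control large deviations by a Gaussian or Rademacher width. The third adapts the zero row sum certificate of [7].

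**Organization.** Section 2 derives the results of Section 1.2 from Lemma 4. Section 3 proves the lemma. We use standard properties of the theta function from [8, 11, 14], and $h$ denotes the binary entropy function.

## 2 Counting False Alarms

### 2.1 The basic case

We begin with an elementary fact.

**Observation.** Let $H$ be a graph on $k+j$ vertices with $\chi(H)\ge k>\omega(H)$. Then $j\ge2$, and some set of at most $2j$ vertices meets all non-edges of $H$.

Indeed, each edge of a matching in $\overline H$ saves one color. So a maximal matching has at most $j$ edges, and its endpoints meet all non-edges. If $j=0$ then $H$ is complete. If $j=1$ then $\overline H$ contains neither two disjoint edges nor a triangle, since either would save two colors. Its edges therefore form a star, and $\omega(H)\ge k$.

Since $\bar\vartheta\le\chi$, the Observation shows that there are no false alarms when $k>n-2$.

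**Upper bound in Theorem 1.** We may assume $\epsilon<1/4$. Fix a small $\gamma>0$, and let $G$ be a false alarm outside the exceptional event of Lemma 4. By the Observation, $|K|=k+j$ with $j\ge2$, and $G[K]$ is determined by a list of $2j$ vertices together with their non-neighborhoods in $K$. Each non-neighborhood has at most $2\gamma k$ out of at most $2k$ elements, so it can be chosen in at most $2^{2h(\gamma)k}$ ways. As $\pi_{k+j}\le(n2^{-k})^j\pi_k$, such a set $K$ exists with probability at most
$$\sum_{j\ge2}\pi_{k+j}\left(n2^{2h(\gamma)k}\right)^{2j}\le\pi_k\sum_{j\ge2}\left(n^32^{-(1-4h(\gamma))k}\right)^j\le2^{-(2-9h(\gamma))k}\pi_k .$$
The exceptional event is negligible in comparison, and $\gamma$ is arbitrarily small.

**Lower bound in Theorem 1.** Let $H$ consist of a $(k-3)$-clique completely joined to a 5-cycle. It has $k+2$ vertices, $\omega(H)=k-1$ and $\bar\vartheta(H)=k-3+\sqrt5>k-1$.

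Fix a copy of $H$ on each set $K$ of $k+2$ vertices. Let $\mathcal E_K$ be the event that $G[K]$ is this copy, that every other vertex has at most $2k/3$ neighbors in $K$, and that $\omega(G[V\setminus K])\le3\log_2n$. By the Chernoff and union bounds, $\Pr[\mathcal E_K]=(1-o(1))2^{-\binom{k+2}2}$.

On $\mathcal E_K$, a clique not contained in $K$ has at most $2k/3+3\log_2n<k-1$ vertices. Hence $G$ is a false alarm, and $K$ is the union of its maximum cliques. The events $\mathcal E_K$ are thus disjoint, and their total probability is $(1-o(1))\pi_{k+2}\ge(1-o(1))n^{-2}2^{-2k}\pi_k$. □

**Proof of Corollary 2.** Let $N$ be the number of $k$-cliques. The distribution $G_{n,1/2,k}$ has density $N/\pi_k$ with respect to $G_{n,1/2}$. Under it, $N=1$ almost surely, by the argument just given. Therefore $\Pr[N=1]=(1-o(1))\pi_k$.

The event $N=1$ is contained in the event $\bar\vartheta>k-1$, whose probability is at most $(1+o(1))\pi_k$ by Theorem 1 and Markov's inequality. This gives the asymptotic formula. The conditioned and the planted distributions are both uniform on the graphs with $N=1$, and both give them mass $1-o(1)$, so their distance is $o(1)$. Finally, $\Pr[\bar\vartheta>k]\le(1+o(1))\pi_{k+1}=o(\pi_k)$. □

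### 2.2 Smaller values of k

We now prove Theorem 3. Here $\pi_k=2^{-(c^2/2+o(1))n}$, and $\Pr[\omega\ge k]=(1-o(1))\pi_k$ as above. For a fixed $s$-set $S$, the size $m=|\hat N(S)|$ is binomial with parameters $n-s$ and $2^{-s}$. So for fixed $a\in(2^{-s},1)$,
$$\Pr[m\ge an]=2^{-(D_s(a)+o(1))n}.$$
Given all pairs that meet $S$, the graph $G[\hat N(S)]$ is distributed as $G_{m,1/2}$.

Suppose that $c^2>a_s$. If $c\le1$, choose $a\in(2^{-s},c^2)$ with $D_s(a)>c^2/2$. If $c>1$, let $a=1$. In both cases, outside an event of probability $o(\pi_k)$, every $S$ has $m\le an$.

If $\bar\vartheta_s(G)>k-1$ and $\omega(G)<k$, then for some $s$-clique $S$ the graph $G[\hat N(S)]$ is a false alarm at level $k-s$. This requires $m\ge k-s+2$. When also $m\le an$, Theorem 1 applies because $a<c^2$. The total probability of these cases is at most
$$2^{-(2-o(1))k}\binom ns2^{-\binom s2}\,\mathbb E\binom m{k-s}\,2^{-\binom{k-s}2}=2^{-(2-o(1))k}\binom ks\pi_k=o(\pi_k).$$

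Suppose now that $c^2<a_s$. Choose $a$ with $\max\{c^2,2^{-s}\}<a<1$ and $D_s(a)<c^2/2$. With probability $2^{-(D_s(a)+o(1))n}$, a fixed set $S$ is a clique with $m\ge an$. By (1), we then have $\bar\vartheta_s(G)\ge\sqrt{an}>k$ with conditional probability at least $1/2$. Hence $\Pr[\bar\vartheta_s>k-1]\ge2^{\Omega(n)}\pi_k$. □

## 3 Main Technical Result

This section proves Lemma 4. Throughout, $n$ is large in terms of all fixed constants, and $(1+\epsilon)\sqrt n\le k\le n$. Put $\ell=\ln n$ and $\rho=e^{-(\ln\ell)^2}$. Note that $\rho\ell^a\to0$ for every fixed $a$. We write $J$ for the all ones matrix, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

Call a matrix $X$ *feasible* if it is positive semidefinite and vanishes on the non-edges of $G$. Then $\bar\vartheta(G)$ is the maximum of $\langle J,X\rangle$ over feasible $X$ of trace 1. We view $X$ as the Gram matrix of vectors $v_i$, which are orthogonal on non-edges. For $T\subseteq V$, let $X_T$ be the principal submatrix on $T$, let $x(T)$ be its trace, and let $v_T=\sum_{i\in T}v_i$. Then
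$$\|v_T\|^2\le\bar\vartheta(G[T])\,x(T). \tag{2}$$
For disjoint $L,T\subseteq V$, the matrix $R_{L,T}R_{L,T}^t$ has rank at most $|T|$, so
$$\sum_{j\in T}\Big\|\sum_{i\in L}R_{ij}v_i\Big\|^2=\langle R_{L,T}R_{L,T}^t,X_L\rangle\le\min\left\{\|R_{L,T}\|^2x(L),\ \sqrt{|T|}\,\|R\|^2\|X_L\|_F\right\}. \tag{3}$$
Hoeffding's inequality and $1/4$-nets of the unit spheres give, for all $S,T\subseteq V$,
$$\Pr[\|R_{S,T}\|>t]\le9^{|S|+|T|}e^{-t^2/16}. \tag{4}$$

If $k^2\le n\ell$, we call a vertex set *small* when it has at most $n/\ell^2$ elements. If $k^2>n\ell$, we call every vertex set small. In both cases there are $e^{o(k^2)}$ small sets, each of size $o(k^2)$.

### 3.1 Passing to a small set

Call $G$ *$\eta$-good* if $\|R\|\le\ell\sqrt n$ and every feasible $X$ satisfies
$$\|X\|_F\le\ell^2\sqrt n\,\max_iX_{ii}, \tag{5}$$
$$\langle J,X\rangle\le(1+\eta)\sqrt n\,\mathrm{Tr}X+\rho n\|X\|_F. \tag{6}$$

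**Lemma 5** *For every fixed $\eta>0$, the graph $G$ is $\eta$-good with probability at least $1-e^{-n\ell}$.*

We prove this in Section 3.5.

**Lemma 6** *Fix $\eta>0$. If $G$ is $\eta$-good or $k^2>n\ell$, then every $U\subseteq V$ has a small subset $S$ with*
$$\bar\vartheta(G[U])\le(1+2\eta)\max\{\sqrt n,\ \bar\vartheta(G[S])\}.$$

**Proof.** If $k^2>n\ell$, take $S=U$. Otherwise let $\theta=\bar\vartheta(G[U])$, and let $X$ be an optimal matrix of trace 1 supported on $U$. Fix a large integer $t$. For some $a\in\{9,27,\dots,3^{t+1}\}$, the set
$$T=\{i:\ell^a<nX_{ii}\le\ell^{3a}\}$$
has $x(T)\le1/t$, since these $t$ sets are disjoint. Let $L$ and $S$ be the vertices of $U$ below and above this range. Then $|S|\le n\ell^{-3a}$, so $S$ is small, and $\|X_L\|_F\le\ell^{a+2}/\sqrt n$ by (5). By (6),
$$\|v_L\|^2\le(1+\eta)\sqrt n\,x(L)+o(\sqrt n).$$
Feasibility gives $v_S\cdot v_L=\sum_{j\in S}v_j\cdot\sum_{i\in L}R_{ij}v_i$. By Cauchy–Schwarz and (3),
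$$(v_S\cdot v_L)^2\le\sqrt{|S|}\,\|R\|^2\|X_L\|_F\le n\ell^{4-a/2}=o(n).$$
Also $\|v_T\|^2\le\theta/t$ by (2). Applying (2) to $S$ as well, we get
$$(1-t^{-1/2})^2\theta\le\|v_L+v_S\|^2\le(1+\eta+o(1))\max\{\sqrt n,\bar\vartheta(G[S])\}.$$
The lemma follows if $t$ is large enough in terms of $\eta$. □

### 3.2 From a small set to a near-clique

Call a set of $k$ vertices *$\delta$-dense* if it spans at most $\delta k^2$ non-edges.

**Lemma 7** *For every $\delta>0$ there is $\beta>0$ such that the following event $\mathcal E$ has probability at most $2^{-(1+\beta)k^2/2}$: some small $S$ has $\bar\vartheta(G[S])\ge(1-\beta)k$, but $G$ has no $\delta$-dense set.*

**Proof.** Let $\beta$ be small, put $\kappa=k^2/2$, and suppose that $\Pr[\mathcal E]>2^{-(1+\beta)\kappa}$. Let $\mathcal Y$ be the family of positive semidefinite matrices that are supported on a small set, have trace at most $k$, and have diagonal entries at most 1. Below, $e$ ranges over unordered pairs of vertices.

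Take $G\in\mathcal E$ and let $\theta=\bar\vartheta(G[S])\ge(1-\beta)k$. By the formulation $\vartheta_4$ of [8], there are unit vectors $d$ and $u_i$ ($i\in S$), with the $u_i$ orthogonal on non-edges, such that $\sum_i(d\cdot u_i)^2=\theta$. The Gram matrix of the vectors $(d\cdot u_i)u_i$ has trace $\theta$. Its entries sum to at least $\theta^2$, because the sum of these vectors has inner product $\theta$ with $d$. Multiplying it by $(1-\beta)k/\theta$ gives a feasible $Y=Y(G)\in\mathcal Y$. The numbers $y_e=|Y_e|\in[0,1]$ vanish on non-edges, and
$$\sum_ey_e\ge\frac{(1-\beta)^2k^2-k}2\ge(1-2\beta)\kappa. \tag{7}$$

Define the convex function $f(z)=\sup_{Y\in\mathcal Y}\sum_ez_e|Y_e|$, and let $\sigma$ be a vector of independent uniform signs. By the contraction principle [13, Theorem 4.12] and (4),
$$\mathbb Ef(\sigma)\le2\,\mathbb E\sup_{Y\in\mathcal Y}\Big|\sum_e\sigma_eY_e\Big|\le k\,\mathbb E\max_{S\text{ small}}\|R_{S,S}\|=o(k^2).$$

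From now on draw $G$ uniformly from $\mathcal E$, and expose its pairs in a fixed order. Let $p_e$ be the conditional probability that $e$ is a non-edge given the earlier pairs, and let $z_e=p_e-\mathbf 1[e\text{ is a non-edge}]$. Given the earlier pairs, $z_e$ has mean zero and lies in $[-1,1]$. Replacing the $z_e$ by independent signs one at a time, from last to first, can therefore only increase the expectation of a convex function. As $y_e$ vanishes on non-edges,
$$\mathbb E\sum_ep_ey_e=\mathbb E\sum_ez_ey_e\le\mathbb Ef(z)\le\mathbb Ef(\sigma)=o(k^2). \tag{8}$$

Choose $\tau\in(0,1/2)$ with $h(\tau)=\beta$, and let $F=\{e:p_e\le\tau\}$. The chain rule for entropy gives
$$(1-\beta)\,\mathbb E|F|\le\sum_e\mathbb E[1-h(p_e)]=\log_2\frac1{\Pr[\mathcal E]}<(1+\beta)\kappa,$$
so $\mathbb E|F|\le(1+3\beta)\kappa$. By (8), $\mathbb E\sum_{e\notin F}y_e\le\beta\kappa$, and hence $\mathbb E\sum_{e\in F}y_e\ge(1-3\beta)\kappa$ by (7). It follows that
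$$\mathbb E\sum_ey_e(1-y_e)\le\mathbb E\sum_{e\in F}(1-y_e)+\mathbb E\sum_{e\notin F}y_e\le7\beta\kappa.$$

Fix a graph in $\mathcal E$ with $\sum_ey_e(1-y_e)\le7\beta\kappa$. The pairs with $y_e<1-\sqrt\beta$ contribute at most $7\sqrt\beta\kappa$ to (7). So at least $(1-9\sqrt\beta)\kappa$ pairs have $y_e\ge1-\sqrt\beta$. These pairs are edges, and their endpoints satisfy $Y_{ii}\ge y_e^2\ge1-2\sqrt\beta$. By the trace bound there are at most $k/(1-2\sqrt\beta)$ such endpoints.

Enlarge the set of endpoints to size $k$ if it is smaller. The resulting set spans $O(\sqrt\beta)k^2$ non-edges. For small $\beta$ any $k$ of its vertices form a $\delta$-dense set, contradicting the definition of $\mathcal E$. □

### 3.3 The vertices outside the near-clique

Set $\eta=\epsilon\gamma^2/32$. Call a set $A$ of $k$ vertices *quiet* if $\|R_{S,S\cup A}\|\le\eta k$ for every small $S\subseteq V\setminus A$.

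**Lemma 8** *Suppose that $G$ is $\eta$-good or $k^2>n\ell$. Let $A$ be quiet and $\delta$-dense, where $\delta\le\gamma\eta/2$. Let $K$ be the set of vertices with at most $\gamma k$ non-neighbors in $A$. Then $|K\setminus A|\le\eta k$. Moreover, if $\chi(G[K])\le k-1$ then $\bar\vartheta(G)\le k-1$.*

**Proof.** Any set $S$ of $\lceil\eta k\rceil$ vertices of $K\setminus A$ would be small, and the entries of $R_{S,A}$ would average at least $1/2$. This would give $\|R_{S,A}\|\ge\sqrt\eta\,k/2>\eta k$. Hence $|K\setminus A|\le\eta k$. Counting the non-edges in $A$ gives $|A\setminus K|\le2\delta k/\gamma\le\eta k$.

Let $U=V\setminus A$ and $W=V\setminus K$. Every small $S\subseteq U$ has $\bar\vartheta(G[S])\le1+\eta k$. So Lemma 6 gives $\bar\vartheta(G[U])\le(1+2\eta)k/(1+\epsilon)\le(1-\epsilon/2)k$. Adding a vertex raises $\bar\vartheta$ by at most 1, and thus
$$\bar\vartheta(G[W])\le(1-\epsilon/2+\eta)k. \tag{9}$$

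We also claim that every feasible $X$ satisfies
$$\sum_{j\in A}\Big\|\sum_{i\in U}R_{ij}v_i\Big\|^2\le3\eta^2k^2x(U). \tag{10}$$
If $k^2>n\ell$, this follows from (3) because $U$ is small. Otherwise normalize $x(U)=1$, and split $U$ into the small set $S=\{i\in U:X_{ii}>\ell^2/n\}$ and the rest $L$. Apply the first bound in (3) to $S$, and the second bound together with (5) to $L$. The left side of (10) is then at most $2\eta^2k^2+2\ell^6\sqrt{kn}\le3\eta^2k^2$.

Now assume $\chi(G[K])\le k-1$. Partition $K$ into exactly $m=\min\{|K|,k-1\}\ge(1-\eta)k$ nonempty independent sets, which we call classes. Let $Q$ be the family of classes that consist of a single vertex of $A$, and identify these classes with their vertices. At most $|K|-m\le\eta k+1$ classes are not singletons, and at most $\eta k$ singletons lie outside $A$. So at most $3\eta k$ classes are not in $Q$, and $|Q|\ge(1-4\eta)k$. Every $i\in W$ therefore has $d_i\ge\gamma k/2$ non-neighbors in $Q$. Put $a_i=m/(2d_i)\le1/\gamma$.

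Let $X$ be feasible with trace 1. For a class $q$, let $w_q$ be the sum of its vectors, and let $u_q=w_q-v_K/m$. Vectors in one class are orthogonal, so
$$\|v_K\|^2=m\,x(K)-m\sum_q\|u_q\|^2. \tag{11}$$
For $i\in W$, let $r_{iq}=R_{iq}$ if $q\in Q$, and $r_{iq}=1$ otherwise. Then $\sum_qr_{iq}=m-2d_i$, and feasibility gives $\sum_qr_{iq}\,v_i\cdot w_q=v_i\cdot v_K$. Hence
$$\sum_qr_{iq}\,v_i\cdot u_q=\frac{2d_i}m\,v_i\cdot v_K .$$
Multiplying by $a_i$ and summing over $W$, we obtain
$$v_W\cdot v_K=\sum_qu_q\cdot z_q,\qquad\text{where } z_q=\sum_{i\in W}r_{iq}a_iv_i .$$
Since $2u_q\cdot z_q\le m\|u_q\|^2+\|z_q\|^2/m$, equation (11) yields
$$\|v_V\|^2\le m\,x(K)+\frac1m\sum_q\|z_q\|^2+\|v_W\|^2. \tag{12}$$

The vectors $a_iv_i$ ($i\in W$) are again feasible, with trace at most $x(W)/\gamma^2$. By (2) and (9), each class $q\notin Q$ has $\|z_q\|^2\le k\,x(W)/\gamma^2$. For $q\in Q$, split the sum defining $z_q$ into its parts over $W\cap U$ and over $A\setminus K$. Bound the first parts by (10), and the second by Cauchy–Schwarz and $|A\setminus K|\le\eta k$. Altogether,
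$$\sum_q\|z_q\|^2\le(3\eta+6\eta^2+2\eta)\frac{k^2x(W)}{\gamma^2}\le\frac{7\eta k^2x(W)}{\gamma^2}.$$
By (9) and $m\ge k/2$, the last two terms of (12) sum to at most
$$\left(14\eta/\gamma^2+1-\epsilon/2+\eta\right)k\,x(W)\le(1-\eta)k\,x(W)\le m\,x(W).$$
Therefore $\langle J,X\rangle=\|v_V\|^2\le m\le k-1$. □

### 3.4 Proof of Lemma 4

Let $\eta$ be as in Section 3.3. Choose $\delta\in(0,\gamma\eta/2]$ with $h(\delta)\le\eta^2/17$, take $\beta$ from Lemma 7, and let $\eta'=\min\{\eta,\beta/3\}$. We exclude three events.

1. We have $k^2\le n\ell$ and $G$ is not $\eta'$-good. By Lemma 5 this has probability at most $e^{-k^2}$.
2. The event of Lemma 7 occurs. This has probability at most $2^{-(1+\beta)k^2/2}$.
3. Some $\delta$-dense set is not quiet. By (4), a fixed $A$ fails to be quiet with probability at most $e^{-\eta^2k^2/17}$, and this is independent of $G[A]$. So the event has probability at most $\pi_k2^{h(\delta)k^2}e^{-\eta^2k^2/17}$.

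Since $\pi_k\ge2^{-k^2/2}$, each of these probabilities is at most $2^{-\Omega(k^2)}\pi_k$.

Suppose that none of the events occurs and that $\bar\vartheta(G)>k-1$. As $(1+2\eta')\sqrt n<k-1$, Lemma 6 gives a small $S$ with
$$\bar\vartheta(G[S])\ge\frac{k-1}{1+2\eta'}\ge(1-\beta)k.$$
So there is a $\delta$-dense set $A$, and it is quiet. Let $K$ be as in Lemma 8. Then $\chi(G[K])\ge k$, and the other two properties in Lemma 4 follow from $|K\setminus A|\le\gamma k$. □

### 3.5 Proof of Lemma 5

By (4), the bound on $\|R\|$ fails with probability $e^{-\Omega(n\ell^2)}$. We treat (5) and (6) in turn.

**Inequality (5).** After scaling $X$ and increasing its diagonal, we may assume that the $v_i$ are unit vectors. Let $t\in[n^{-1/2},1]$ be a power of $1/2$, and let $r=\lceil100\ell/t^2\rceil$. Record the sides of $v_i$ with respect to $r$ random hyperplanes in a vector $s_i\in\{\pm1\}^r$. The mean of $s_i\cdot s_j/r$ is $\frac2\pi\arcsin X_{ij}$. By Hoeffding's inequality, for some choice of hyperplanes all pairs deviate from their means by less than $t/4$. The set
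$$F=\{\{i,j\}:|s_i\cdot s_j|\ge rt/4\}$$
then contains every pair with $|X_{ij}|\ge t$, and contains no non-edge.

Only $2^{nr}$ sets $F$ can arise in this way. So with probability at least $1-2^{-nr}$, none of those of size at least $2nr$ consists entirely of edges. Thus, except with probability $O(\ell)2^{-100n\ell}$, every such $X$ has $O(n\ell/t^2)$ entries of absolute value at least $t$, for every such $t$. Summing over $t$ gives $\|X\|_F^2=O(n\ell^2)$, which implies (5).

**Inequality (6).** We use the following form of the witness of [17].

**Lemma 9** *Fix $\eta>0$. Almost surely there is a symmetric matrix $M$ with zero diagonal, equal to 1 on the edges of $G$, such that $\max|M_{ij}|\le n^{0.1}$ and*
$$M\preceq(1+\eta/2)\sqrt n\,I+E,\qquad\|E\|_F=o(\rho n).$$

Assume Lemma 9. By concentration in the Hamming metric, except with probability $e^{-\Omega(n^{1.2})}$ the graph $G$ differs in at most $n^{1.6}$ pairs from a graph that has such a matrix $M$. Changing these entries of $M$ to 1 adds a matrix of Frobenius norm $O(n^{0.9})=o(\rho n)$. The new matrix $M'$ equals 1 on the edges of $G$, so $\langle J,X\rangle=\mathrm{Tr}X+\langle M',X\rangle$ for every feasible $X$. This gives (6) and completes the proof of Lemma 5.

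**Proof of Lemma 9.** The proof has four steps.

*Step 1: blocks and words.* These are graphs with a left and a right terminal, defined recursively.

- A single edge $\mathbf e$ is a block.
- A word is a sequence of blocks glued in series. The empty word is one vertex, serving as both terminals.
- If $w$ is a word of at least two blocks, then adding an edge between its terminals gives a block $\hat w$.

A block is connected and has no cut vertex. One recovers the construction of a word by splitting it at its cut vertices, deleting the terminal edge of each block, and recursing. Hence distinct words are not isomorphic as graphs with terminals, and no word has a nontrivial automorphism fixing its terminals. Let $w^*$ be $w$ with its terminals exchanged.

For a word $w$ with $|w|$ vertices, define the $n\times n$ matrix
$$\Phi(w)_{ij}=n^{-(|w|-1)/2}\sum_\varphi\prod_{\{a,b\}\in E(w)}R_{\varphi(a)\varphi(b)},$$
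where $\varphi$ ranges over the injections into $V$ that send the terminals to $i$ and $j$. The empty word gives $I$, and other words give matrices with zero diagonal. Also $\Phi(\mathbf e)=R/\sqrt n$, $\Phi(w^*)=\Phi(w)^t$, and $\Phi(\hat w)$ is the entrywise product $R\circ\Phi(w)$.

Extend $\Phi$, concatenation, $*$ and $\hat{\ }$ linearly to finite real combinations $\xi$ of words, and regard the words as orthonormal. For fixed $i\ne j$, different pairs $(w,\varphi)$ give different monomials. It follows that
$$\mathbb E\|\Phi(\xi)\|_F^2\le n\|\xi\|^2. \tag{13}$$
We also use the norm bound for graph matrices [15, Theorem 14]: for every fixed block $\alpha$, almost surely $\|\Phi(\alpha)\|\le\ell^{O(1)}$.

*Step 2: a product rule.* Let $\alpha$ be a block, let $w$ be a nonempty word, and let $\nu=|\alpha|+|w|$. Put $\partial_\alpha w=w'$ if $w=\alpha^*w'$, and $\partial_\alpha w=0$ otherwise. We claim that
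$$\Phi(\alpha)\Phi(w)=\Phi(\alpha w)+\Phi(\partial_\alpha w)+\Delta,\qquad\mathbb E\|\Delta\|_F^2\le\nu^{O(\nu)}. \tag{14}$$

Split the product according to the pattern in which the images of $\alpha$ and $w$ overlap. There are at most $\nu^\nu$ patterns. In a given pattern, let $p_1$ be the left terminal of $\alpha$, let $p_2$ be the glued terminal, and let $p_3$ be the right terminal of $w$. Let $t\ge1$ be the number of common vertices. Common edges cancel, since $R_{ij}^2=1$. Let $C$ be the set of vertices other than $p_1,p_3$ that this cancellation leaves isolated.

A pattern has at most $n^{\nu-t}$ embeddings. Each shares its monomial and its images of $p_1,p_3$ with at most $\nu!\,n^{|C|}$ embeddings. So the term of this pattern has expected squared Frobenius norm at most
$$n^{-(\nu-2)}\cdot n^{\nu-t}\cdot\nu!\,n^{|C|}=\nu!\,n^{2-t+|C|}.$$
The patterns with $t-|C|\ge2$ can therefore be put into $\Delta$. The pattern with $t=1$ gives exactly $\Phi(\alpha w)$.

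In any remaining pattern, $C$ is nonempty and $t-|C|\le1$. Each vertex of $C$ is common and has the same neighbors in $\alpha$ as in $w$, and these neighbors are common too. So $C$ has at most one neighbor outside itself. Since $\alpha$ is connected with no cut vertex and $p_1\notin C$, the vertex set of $\alpha$ is $C\cup\{p_1\}$.

Thus $\alpha$ is an induced subgraph of $w$ that contains $p_2$ and is attached to the rest of $w$ only at $p_1$. It is therefore the first block of $w$. The right terminal of that block is $p_3$ or has a neighbor outside the block, so it is $p_1$. Hence $w=\alpha^*w'$, and the pattern is unique. Summing over the images of $C$ shows that its term is $(1-O(\nu^2/n))\Phi(w')$. With (13), this proves (14).

*Step 3: Chebyshev polynomials.* Let $U_0=1$, $U_1=x$ and $U_{j+1}=xU_j-U_{j-1}$. These polynomials are orthonormal for the semicircle distribution $\mu$ on $[-2,2]$.

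Let $\xi=\xi^*$ be a fixed combination of blocks with $\|\xi\|=1$. Let $Z=\Phi(\xi)$, which is symmetric, and let $m=\lceil(\ln\ell)^3\rceil$. The concatenation powers of $\xi$ satisfy $\|\xi^j\|=1$ and $\sum_\alpha\xi_\alpha\partial_\alpha\xi^j=\xi^{j-1}$. By (14) and Markov's inequality, almost surely for all $1\le j\le m$,
$$\|Z\Phi(\xi^j)-\Phi(\xi^{j+1})-\Phi(\xi^{j-1})\|_F\le n^{o(1)}.$$
Since $(2+\|Z\|)^m=n^{o(1)}$ almost surely, induction on $j$ gives
$$\|U_j(Z)-\Phi(\xi^j)\|_F\le n^{o(1)}\qquad(j\le m). \tag{15}$$

By (13) and (15), almost surely $\|U_m(Z)\|_F\le\ell\sqrt n$. For $|x|\ge3$ the recurrence gives $|U_m(x)|\ge2^{m-1}|x|$. So the part of $Z$ that belongs to eigenvalues above 3 has Frobenius norm at most $2^{1-m}\ell\sqrt n$. By scaling, every fixed combination of blocks $\xi=\xi^*$ almost surely satisfies
$$\Phi(\xi)\preceq3\|\xi\|I+E,\qquad\|E\|_F=o(\rho\sqrt n). \tag{16}$$

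*Step 4: an approximate fixed point.* Expand $|x|=\sum_jg_jU_j$ in $L^2(\mu)$. Then $\sum_jg_j^2=1$, and the odd coefficients vanish. The substitution $x=2\cos\phi$ gives $g_0=8/(3\pi)$, and $|g_j|=8/(\pi(j-1)(j+3))$ for even $j\ge2$. Hence
$$\sum_jjg_j^2\le\frac8{\pi^2}\sum_{j=2,4,\dots}\left(\frac1{(j-1)^2}-\frac1{(j+3)^2}\right)=\frac{80}{9\pi^2}<0.91 .$$
By convexity, $\sum_jg_j^2t^j\ge1-0.91(1-t)$ for $t\in[0,1]$.

Fix a small $\tau>0$. Choose an even polynomial $f=\sum_jf_jU_j$ with $f(x)\ge|x|$ on all of $\mathbb R$ and $f(x)\le|x|+\tau$ on $[-2,2]$. (Approximate $|x|$ from above on $[-3,3]$, and add a high even power of $2x/5$.) Let $b=(1-\sum_{j\ge2}f_j^2)^{1/2}$. Both $f_0$ and $b$ equal $g_0+O(\tau)$. Define
$$\xi_0=\mathbf e,\qquad\xi_{r+1}=b\,\mathbf e+\sum_{j\ge2}f_j\,\widehat{\xi_r^{\,j}} .$$
Each $\xi_r$ is a finite combination of blocks, independent of $n$, with $\xi_r^*=\xi_r$ and $\|\xi_r\|=1$. The inner products $t_r=\langle\xi_r,\xi_{r+1}\rangle$ lie in $[0,1]$ and satisfy
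$$t_{r+1}=b^2+\sum_{j\ge2}f_j^2t_r^j\ge1-0.91(1-t_r)-O(\tau).$$
We can therefore fix $r$ with $\|\xi_{r+1}-\xi_r\|=O(\sqrt\tau)$.

Put $Z=\Phi(\xi_r)$ and $P=\sum_{j\ge2}f_j\Phi(\xi_r^j)$, and define
$$M=\frac{\sqrt n}b\left(\Phi(\xi_{r+1})-P\right)=R+\frac{\sqrt n}b\,(R\circ P-P).$$
This matrix is symmetric, has zero diagonal, and equals 1 on edges. By (15), up to an error of Frobenius norm $n^{o(1)}$,
$$\Phi(\xi_{r+1})-P=f_0I+(Z-f(Z))+\Phi(\xi_{r+1}-\xi_r).$$
The middle term is negative semidefinite, and (16) bounds the last term. Thus $M\preceq(1+O(\sqrt\tau))\sqrt n\,I+E$ with $\|E\|_F=o(\rho n)$, which suffices for small $\tau$.

Finally, each entry of $M$ is a polynomial of bounded degree in independent signs. Its second moment is bounded, by (13) and symmetry. By hypercontractivity [16, Theorem 9.21] its 30th moment is bounded as well. Markov's inequality and a union bound give $\max|M_{ij}|\le n^{0.1}$ almost surely. □

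### 3.6 Concluding remarks

Our results are for edge probability $1/2$. Lemma 7 rests on the fact that a large entry of a feasible matrix forces an edge, which is not special to this value. We expect a similar converse for every fixed edge probability, above the typical value of $\bar\vartheta$, but have not proved it.

We have also not examined the window $k=(1+o(1))\sqrt n$. By (1) and Corollary 2, the probability that $\bar\vartheta>k-1$ falls within it from at least $1/2$ to $2^{-(1/2+o(1))n}$. It would be interesting to know how wide this window is, and what makes the theta function large before the clique takes over.

## References

[1] N. Alon, M. Krivelevich, and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures and Algorithms*, 13:457–466, 1998.

[2] S. Arora and A. Bhaskara. A note on the Lovász theta number of random graphs. Manuscript, 2011.

[3] F. Augeri. A transportation approach to the mean-field approximation. arXiv:1903.08021, 2019.

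[4] A. Coja-Oghlan. The Lovász number of random graphs. *Combinatorics, Probability and Computing*, 14:439–465, 2005.

[5] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 28:1548–1596, 2018.

[6] U. Feige. Randomized graph products, chromatic numbers, and the Lovász ϑ-function. *Combinatorica*, 17:79–90, 1997.

[7] U. Feige and R. Krauthgamer. Finding and certifying a large hidden clique in a semirandom graph. *Random Structures and Algorithms*, 16:195–208, 2000.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, second edition, 1993.

[9] M. Harel, F. Mousset, and W. Samotij. Upper tails via high moments and entropic stability. arXiv:1904.08212, 2019.

[10] F. Juhász. The asymptotic behaviour of Lovász' ϑ function for random graphs. *Combinatorica*, 2:153–155, 1982.

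[11] D. E. Knuth. The sandwich theorem. *Electronic Journal of Combinatorics*, 1:A1, 1994.

[12] M. Krivelevich and V. H. Vu. Approximating the independence number and the chromatic number in expected polynomial time. *Journal of Combinatorial Optimization*, 6:143–155, 2002.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25:1–7, 1979.

[15] D. Medarametla and A. Potechin. Bounds on the norms of uniform low degree graph matrices. In *APPROX/RANDOM*, 2016.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] A. Potechin and J. Xu. Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064, 2026.
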